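\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,colon,authoryear]{natbib}
\usepackage{enumitem}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}

\begin{document}
\title{A Short Proof of Family-wise Error Control\\ for the Robust Differential Abundance Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequencing studies record proportions, so a comparison of two populations must allow for an unknown scale factor. The robust differential abundance (RDB) test of \citet{wang2023} handles this factor by repeated renormalization, and its main guarantee is that the family-wise error rate is at most $\alpha+o(1)$. The existing proof controls all normalizations at once by bracketing and chaining. This note gives a short proof from the observation that Welch's statistic for non-negative data is monotone in the scale factor. For each direction of testing it is then enough to examine one deterministic normalization, using a union bound and Chebyshev's inequality. The only theorem quoted is the Berry--Esseen inequality. Three of the six original assumptions are not needed, a tail constant left implicit in the original analysis is made explicit, and the error rate with $d$ components is shown to be $O(1/\sqrt{\log d})$.
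\end{abstract}

\section{Introduction}

Compositional data are the usual output of microbiome and other sequencing experiments, and a basic question about them is which components differ between two populations. A change in one component alters the proportions of all the others. Many methods therefore measure change against other components or against a reference set \citep{mandal2015,brill2019,morton2019}. The RDB test \citep{wang2023} does this without taking ratios of individual proportions, which makes it suitable for data with many zeros. It computes a Welch statistic for each component, chooses a testing direction from their median, removes the rejected components, renormalizes, and repeats.

Theorem~2 of \citet{wang2023} states that this procedure controls the family-wise error rate (FWER) asymptotically.\footnote{Numbered results of that paper refer to arXiv:2101.08765, in the version dated April 2022.} The difficulty is that every normalization depends on the data and on the earlier rejections. Wang's proof, the only one we know, observes that the normalizations form a one-parameter family and proves estimates uniform over that family. It combines a concentration inequality for dependent variables \citep{delyon2009}, a bracketing entropy bound, generic chaining \citep{talagrand2014}, a bivariate Gaussian approximation \citep{zaitsev1987}, and a conditional density argument that relates the median to the individual biases.

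This note shows that the uniform estimates can be avoided. We keep Wang's reduction to one parameter and add that all the statistics move in the same direction as the parameter varies. Specifically, we fix a slightly wrong normalization at which no null statistic exceeds the critical value, although the median has already passed its threshold. Any normalization that pushes a null statistic above the critical value keeps the median past the threshold, and in that case the test looks only at the lower tail.

The other ingredients are classical. The statistic at a fixed scale factor has the form of the pivot of \citet{fieller1954}. Looking at the first false rejection is the standard device for step-down procedures \citep{holm1979}, and confining a nuisance parameter to a plausible range is in the spirit of \citet{berger1994}. The tail bound for one sum comes from the change of measure of \citet{cramer1938}; we include its proof.

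\section{Model and Reference-based Hypothesis}

\subsection{Model and Notation}

We observe two independent samples. Sample $k\in\{1,2\}$ consists of $m_k$ independent and identically distributed vectors $\hat P_{k,j}=(\hat P_{k,j,1},\ldots,\hat P_{k,j,d})$ with non-negative entries that sum to one. The normalized multinomial counts of \citet{wang2023} are a special case. Let $Q_{k,i}$ and $\sigma_{k,i}^2$ be the mean and variance of $\hat P_{k,j,i}$, and let $\bar P_{k,i}$ and $\hat\sigma_{k,i}^2$ be the sample mean and unbiased sample variance. Write $m=\min(m_1,m_2)$ and $[d]=\{1,\ldots,d\}$. Limits are taken as $d\to\infty$, and the sample sizes and distributions may vary with $d$.

\subsection{Reference-based Hypothesis}

The null components form a set $I_0\subset[d]$ with $|I_0|>d/2$ on which
$$
Q_{1,i}=bQ_{2,i}
$$
for an unknown $b>0$. The differential components form $I_1=[d]\setminus I_0$.

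As in the original analysis, the null components have positive variances, so we can put $X_{k,j,i}=(\hat P_{k,j,i}-Q_{k,i})/\sigma_{k,i}$. Let $K\ge1$ be a Bernstein constant for these variables, that is,
\begin{equation}
\label{eq:K}
\EE|X_{k,j,i}|^r\le \tfrac12\, r!\,K^{r-2},\qquad r=3,4,\ldots,\quad k=1,2,\quad i\in I_0.
\end{equation}
Such a $K$ always exists because proportions are bounded. It can be taken independent of $d$ if the $X_{k,j,i}$ are uniformly sub-Gaussian, but we also allow it to grow.

\section{Robust Differential Abundance Test}

\subsection{The Procedure}
\label{sc:test}

For $\lambda>0$, define
$$
T_i(\lambda)=\frac{\bar P_{1,i}-\lambda\bar P_{2,i}}{\hat\tau_i(\lambda)},\qquad
\hat\tau_i^2(\lambda)=\frac{\hat\sigma_{1,i}^2}{m_1}+\frac{\lambda^2\hat\sigma_{2,i}^2}{m_2}.
$$
The RDB test normalizes with respect to a set $I$ by dividing sample $k$ by $\sum_{i\in I}\bar P_{k,i}$. A factor common to both samples cancels from Welch's statistic, so the statistic after this normalization is
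$$
\hat R_i(I)=T_i(\lambda_I),\qquad \lambda_I=\sum_{i\in I}\bar P_{1,i}\Big/\sum_{i\in I}\bar P_{2,i}.
$$
The test uses a threshold $M>0$ and critical values $D^+_{(t)},D^-_{(t)},D^\pm_{(t)}$. It starts from $V_{(0)}=[d]$ and runs the following steps for $t=0,1,\ldots$.
\begin{enumerate}[label=(\alph*)]
\item Compute the median $\hat M$ of the statistics $\hat R_i=\hat R_i(V_{(t)})$, $i\in V_{(t)}$.
\item Reject those $i\in V_{(t)}$ for which
$$
\begin{cases}
\hat R_i<-D^-_{(t)},&\text{if }\hat M\ge M,\\
\hat R_i>D^+_{(t)},&\text{if }\hat M\le -M,\\
|\hat R_i|>D^\pm_{(t)},&\text{if }|\hat M|<M.
\end{cases}
$$
\item Stop if nothing was rejected. Otherwise remove the rejected components to obtain $V_{(t+1)}$.
\end{enumerate}
The set of all rejected components is $\hat I_1$. To cover degenerate samples, we read $x/0$ as $+\infty$, $0$ or $-\infty$ according to the sign of $x$, allow the median to be any value between the middle order statistics, and stop if a normalizing sum is zero.

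\subsection{Reduction to a Single Normalization}

The iteration enters the proof only through the following deterministic fact.

\begin{proposition}
\label{prop:one}
Suppose that for some $\lambda_*>0$ and $q>0$,
\begin{equation}
\label{eq:good}
\max_{i\in I_0}T_i(\lambda_*)\le q\qquad\text{and}\qquad
\bigl|\{i\in I_0:T_i(\lambda_*)\ge M\}\bigr|>d/2.
\end{equation}
If all critical values are at least $q$, then no iteration with $I_0\subset V_{(t)}$ rejects a null component whose statistic is positive.
\end{proposition}

The test need never visit $\lambda_*$, so we may choose it from the population quantities. We shall take $\lambda_*<b$ such that the largest standardized bias of a null statistic is $1/q$. A bias of this size changes a Gaussian tail at $q$ by only a constant factor, yet it is large enough to move the median past $M$.

\subsection{Family-wise Error Rate Control}

We require of the tuning parameters only that, for some deterministic $q>0$,
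\begin{equation}
\label{eq:tuning}
D^+_{(t)},\,D^-_{(t)},\,D^\pm_{(t)}\ge q,\qquad q^2=2\log d+O(1),\qquad 0<M=o(1/\log d),
\end{equation}
where $M$ is also deterministic. For a level $\alpha\in(0,1)$, \citet{wang2023} takes $M=(C_p\log d/d)^{1/2}$, $D^+_{(t)}=D^-_{(t)}=q_\alpha$ and $D^\pm_{(t)}=q_\alpha+r_QM$. Here $C_p$ and $r_Q$ are positive constants, and $q_\alpha^2$ is the upper $\alpha$-quantile of the maximum of $|I_0|$ independent $\chi^2_2$ variables. Thus $(1-e^{-q_\alpha^2/2})^{|I_0|}=1-\alpha$, and \eqref{eq:tuning} holds with $q=q_\alpha$. It also holds for the practical choice $q=(2\log d-2\log\alpha)^{1/2}$.

\begin{theorem}
\label{thm:fwer}
Under \eqref{eq:tuning} and Assumptions~\ref{as:dep}--\ref{as:sparse} in the Appendix, the procedure of Section~\ref{sc:test} satisfies
$$
\PP(\hat I_1\cap I_0\ne\emptyset)=O\bigl(1/\sqrt{\log d}\bigr).
$$
In particular, the FWER of the RDB test is at most $\alpha+o(1)$.
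\end{theorem}

Theorem~\ref{thm:fwer} shows that the test is asymptotically conservative, and that it remains so without the correction $r_QM$.

\subsection{Comparison with the Original Statement}

Wang's theorem assumes a dependence condition, numbered (7) there, and six further conditions. Assumption~\ref{as:dep} follows from (7). Assumptions~\ref{as:even} and~\ref{as:sparse} are Wang's Assumptions~4 and~6. Assumption~\ref{as:size}, which reads $K^2\log^3d=o(m)$, is Wang's Assumption~5 when $K$ is bounded. Wang's Assumptions~1--3, on the medians and densities of the studentized means, are not used.

The constant $K$ does not appear in the printed statement, but the printed proof takes it to be bounded. The proof of Lemma~2 there treats the proportions as sub-Gaussian and applies Zaitsev's theorem, whose hypothesis is a Bernstein condition, to standardized sums with constants free of $i$ and $d$. With that convention, Theorem~\ref{thm:fwer} contains Wang's theorem.

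Nor is any case of the literal statement lost by displaying $K$, because its two density assumptions cannot hold exactly. Assumption~2 asks for a density, which a statistic of count data does not have. Assumption~3 asks for a conditional density bounded below on every interval $(-a,a)$, although the variable concerned is bounded once the sample variances are given. When these two assumptions are set aside, some restriction on $K$ is necessary.

\begin{example}
Let $d$ be even, let $m_1=m_2=d$, and define $p$ by $(1-p)^d=1/2$. Take the first $d-2$ components independent. For half of them, let $d\hat P_{k,j,i}$ be Bernoulli$(p)$ when $k=1$ and uniform on $[p/2,3p/2]$ when $k=2$. For the other half, exchange the populations. Divide the remaining mass between the last two components in the ratio $1:2$ when $k=1$ and $2:1$ when $k=2$.

Then $I_0=[d-2]$, and Wang's condition (7) and Assumptions~4--6 hold. Each null sample mean falls below its expectation with probability exactly $1/2$, as Wang's Assumption~1 requires. However, each Bernoulli sample vanishes with probability $1/2$, and then $|\hat R_i([d])|\ge\sqrt d/2$. With probability tending to one this happens with both signs. For critical values of order $\sqrt{\log d}$, the first iteration then makes a false rejection whichever direction it chooses.
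\end{example}

\section{Concluding Remarks}

The proof separates the adaptivity of the RDB test from its distribution theory. Proposition~\ref{prop:one} uses only the non-negativity of the sample means, and the moment condition is used only for one component at a time. Better estimates for a single Welch statistic could therefore be substituted without revisiting the iteration. We have not considered the version of the test aimed at the false discovery rate. That version is expected to reject some null components, so an argument based on the first false rejection does not apply to it.

\appendix
\section{Appendix}

\subsection{Technical Assumptions}

For $i\in I_0$ and $\lambda\ge0$, the population versions of $\hat\tau_i(\lambda)$ and $T_i(\lambda)$ are given by
$$
\tau_i^2(\lambda)=\frac{\sigma_{1,i}^2}{m_1}+\frac{\lambda^2\sigma_{2,i}^2}{m_2},\qquad
\theta_i(\lambda)=\frac{Q_{1,i}-\lambda Q_{2,i}}{\tau_i(\lambda)}=\Bigl(1-\frac\lambda b\Bigr)\frac{Q_{1,i}}{\tau_i(\lambda)}.
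$$
Below, $C_p$, $C_r$ and $C_d$ are constants.

\begin{assumption}
\label{as:dep}
If each $B_i$, $i\in I_0$, is a $\{0,1\}$-valued function of the observations on component $i$, then ${\rm Var}(\sum_{i\in I_0}B_i)\le C_pd$.
\end{assumption}

\begin{assumption}
\label{as:even}
For every $\lambda>0$,
$$
\max_{i\in I_0}\frac{Q_{1,i}}{\tau_i(\lambda)}\le\frac{C_r}{|I_0|}\sum_{i\in I_0}\frac{Q_{1,i}}{\tau_i(\lambda)}.
$$
\end{assumption}

\begin{assumption}
\label{as:size}
$K^2\log^3d=o(m)$.
\end{assumption}

\begin{assumption}
\label{as:sparse}
$|I_1|\le C_d\sqrt d$.
\end{assumption}

Wang's Assumption~4 is Assumption~\ref{as:even} with $\lambda$ written as $a/(1-a)$, $0<a<1$. Wang's condition (7) says that, in some ordering of $I_0$ and with $\mu_l=\EE B_l$ and $B_1^l=(B_1,\ldots,B_l)$,
$$
\sum_l\bigl\|\EE\{(B_l-\mu_l)^2\mid B_1^{l-1}\}\bigr\|_\infty+2\sum_{l'<l}\bigl\|\EE(B_l-\mu_l\mid B_1^{l'})\bigr\|_\infty\le C_p\sum_l\mu_l .
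$$
The first norm bounds ${\rm Var}(B_l)$, and the second bounds ${\rm Cov}(B_l,B_{l'})=\EE\{B_{l'}\EE(B_l-\mu_l\mid B_1^{l'})\}$. Hence (7) implies Assumption~\ref{as:dep}.

We write $\kappa=K/\sqrt m$. By \eqref{eq:tuning} and Assumption~\ref{as:size},
\begin{equation}
\label{eq:rates}
q^3\kappa\to0,\qquad \sqrt M=o(1/q),\qquad e^{-q^2/2}=O(1/d).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:fwer}}

First we choose $\lambda_*$. Let $i\in I_0$ and $X=X_{1,1,i}$. The data are non-negative, so $\EE|X|\le 2Q_{1,i}/\sigma_{1,i}$. The Cauchy--Schwarz inequality and \eqref{eq:K} then give $1\le\EE|X|\,\EE|X|^3\le 6KQ_{1,i}/\sigma_{1,i}$. Thus $\theta_i(0)\ge1/(6\kappa)>1/q$ for large $d$, whereas $\theta_i(b)=0$. By continuity there is a deterministic $\lambda_*\in(0,b)$ with $\max_{i\in I_0}\theta_i(\lambda_*)=1/q$. Together with Assumption~\ref{as:even}, this gives
$$
0\le\theta_i(\lambda_*)\le\frac1q\quad(i\in I_0),\qquad \frac1{|I_0|}\sum_{i\in I_0}\theta_i(\lambda_*)\ge\frac1{C_rq}.
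$$

Next we verify \eqref{eq:good}. By Lemma~\ref{lm:welch} below and a union bound,
$$
\PP\Bigl(\max_{i\in I_0}T_i(\lambda_*)>q\Bigr)=O(1/q).
$$
Let $N$ be the number of $i\in I_0$ with $T_i(\lambda_*)\ge M$. By Lemma~\ref{lm:welch} and Assumption~\ref{as:sparse}, for large $d$,
$$
\EE N\ge(d-C_d\sqrt d)\Bigl\{\frac12+\frac1{3C_rq}-o(1/q)\Bigr\}\ge\frac d2+\frac d{4C_rq}.
$$
Chebyshev's inequality and Assumption~\ref{as:dep} yield $\PP(N\le d/2)\le16C_pC_r^2q^2/d$. Hence \eqref{eq:good} holds with probability $1-O(1/q)$.

Finally, if the test makes a false rejection, then $I_0\subset V_{(t)}$ at the first iteration where it does so. By Proposition~\ref{prop:one}, the probability that such an iteration exists and rejects a null component with a positive statistic is $O(1/q)$. Exchanging the two populations reverses the signs of all statistics, replaces $b$ by $1/b$, and preserves the assumptions. For Assumption~\ref{as:even} this is because
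$$
\frac{Q_{2,i}}{(\sigma_{2,i}^2/m_2+\lambda^2\sigma_{1,i}^2/m_1)^{1/2}}=\frac1{b\lambda}\cdot\frac{Q_{1,i}}{\tau_i(1/\lambda)}.
$$
The same bound therefore holds for negative statistics, and the FWER is $O(1/q)$. \qed

\subsection{Proof of Proposition~\ref{prop:one}}

Each $T_i(\lambda)$ has the form $(x-\lambda y)/(u+\lambda^2v)^{1/2}$ with $x,y,u,v\ge0$. If $u+v>0$, then
$$
T_i'(\lambda)=-\frac{yu+\lambda xv}{(u+\lambda^2v)^{3/2}}\le0,
$$
so $T_i$ is non-increasing on $(0,\infty)$. By our convention for $x/0$, it is also non-increasing if $u=v=0$.

Suppose that an iteration with $I_0\subset V_{(t)}$ rejects some $i\in I_0$ with a positive statistic, and put $\lambda=\lambda_{V_{(t)}}$. Then $T_i(\lambda)>q\ge T_i(\lambda_*)$, so $\lambda<\lambda_*$. It follows that $T_{i'}(\lambda)\ge T_{i'}(\lambda_*)\ge M$ for more than $d/2$ indices $i'\in V_{(t)}$. Hence $\hat M\ge M$, and the iteration rejects only components with negative statistics. This is a contradiction. \qed

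\subsection{Technical Lemmas}

It remains to prove two standard estimates for one Welch statistic. We use the Berry--Esseen inequality \citep[Chapter~V]{petrov1975}: for finitely many independent centered variables $\xi_l$ with total variance $s^2>0$,
$$
\sup_x\Bigl|\PP\Bigl(\sum_l\xi_l\le sx\Bigr)-\Phi(x)\Bigr|\le \frac{C}{s^3}\sum_l\EE|\xi_l|^3,
$$
where $\Phi$ is the standard normal distribution function and $C$ is an absolute constant.

\begin{lemma}
\label{lm:welch}
Under \eqref{eq:tuning} and Assumption~\ref{as:size}, uniformly over $i\in I_0$ and deterministic $\lambda>0$ with $0\le\theta_i(\lambda)\le1/q$,
$$
\PP\{T_i(\lambda)\ge M\}\ge\frac12+\frac{\theta_i(\lambda)}3-o(1/q),\qquad
\PP\{T_i(\lambda)>q\}=O\Bigl(\frac1{dq}\Bigr).
$$
\end{lemma}

\begin{proof}
Drop $i$ and $\lambda$ from the notation. Then $T=(Z+\theta)/H$, where $H=\hat\tau/\tau$ and $Z=\sum_{k,j}a_kX_{k,j}$ for constants $a_k$ with $m_1a_1^2+m_2a_2^2=1$. Since $|a_k|\le m^{-1/2}$, condition \eqref{eq:K} shows that $Z$ satisfies the hypotheses of Lemma~\ref{lm:tail} below. So do $\pm\sqrt{m_k}\bar X_k$, where $\bar X_k=m_k^{-1}\sum_jX_{k,j}$. Also, $H^2$ is a fixed convex combination of the two ratios $\hat\sigma_k^2/\sigma_k^2$, so $\EE H^2=1$.

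The Berry--Esseen and Markov inequalities give
$$
\PP(T\ge M)\ge\PP(Z+\theta\ge\sqrt M)-\PP(H^2>1/M)\ge\Phi(\theta)-O(\sqrt M+\kappa).
$$
The first claim follows from \eqref{eq:rates}, because $\Phi(\theta)\ge1/2+\theta/3$ for $0\le\theta\le1/2$.

For the second claim, put $\eta=1/(2q^2)$ and note that
$$
\hat\sigma_k^2/\sigma_k^2\ge m_k^{-1}\sum_jX_{k,j}^2-\bar X_k^2 .
$$
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\EE X_{k,j}^4\le12K^2$, we have $\EE\exp(-sX_{k,j}^2)\le\exp(-s+6K^2s^2)$ for $s\ge0$. Markov's inequality with $s=\eta/(12K^2)$ gives
$$
\PP\Bigl(m_k^{-1}\sum_jX_{k,j}^2<1-\eta\Bigr)\le\exp\Bigl(-\frac{m\eta^2}{24K^2}\Bigr)=\exp\Bigl\{-\frac{q^2}{96(q^3\kappa)^2}\Bigr\}=o(e^{-q^2}).
$$
For large $d$ we have $m\eta\ge q^2$, so Lemma~\ref{lm:tail} gives $\PP(\bar X_k^2>\eta)=O(e^{-q^2/2}/q)$. Outside an event of probability $O(e^{-q^2/2}/q)$, we therefore have $H^2\ge1-q^{-2}$, and hence $H\ge1-q^{-2}$. In that case $T>q$ forces $Z>qH-\theta\ge q-2/q$. Lemma~\ref{lm:tail} and \eqref{eq:rates} complete the proof.
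\end{proof}

The last lemma is a weak form of Cram\'er's theorem. Sharper versions, proved by the same change of measure and the same moment computation, are given by \citet{fan2015}.

\begin{lemma}
\label{lm:tail}
Let $Z=\sum_l\xi_l$ be a finite sum of independent centered variables with variances $v_l\le\kappa^2$. Suppose that $\sum_lv_l=1$ and $\EE|\xi_l|^r\le\frac12r!\,v_l\kappa^{r-2}$ for all integers $r\ge3$. If $q\to\infty$ and $q^3\kappa\to0$, then, uniformly over such sums,
$$
\PP(Z\ge q-2/q)=O(e^{-q^2/2}/q).
$$
\end{lemma}

\begin{proof}
Expanding the exponential gives $\EE(|\xi_l|^3e^{q|\xi_l|})\le3\kappa v_l(1-q\kappa)^{-4}=O(\kappa v_l)$. By Taylor's formula,
\begin{gather*}
\EE e^{q\xi_l}=1+q^2v_l/2+O(q^3\kappa v_l)=1+o(1),\\
\EE(\xi_le^{q\xi_l})=O(qv_l),\qquad \EE(\xi_l^2e^{q\xi_l})=v_l\{1+O(q\kappa)\}.
\end{gather*}
In particular, $\EE e^{qZ}\le e^{q^2/2+o(1)}$. Under the probability $d\tilde\PP=e^{qZ}d\PP/\EE e^{qZ}$, the $\xi_l$ are still independent, with variances $v_l\{1+o(1)\}$ and third absolute central moments $O(\kappa v_l)$. By the Berry--Esseen inequality, $\tilde\PP(Z\in J)=O(1/q+\kappa)=O(1/q)$ uniformly over intervals $J$ of length $1/q$. With $x=q-2/q$, we conclude that
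$$
\PP(Z\ge x)\le\EE e^{qZ}\sum_{h=0}^\infty e^{-qx-h}\,\tilde\PP\Bigl(\frac hq\le Z-x<\frac{h+1}q\Bigr)=O(e^{-q^2/2}/q).
$$
\end{proof}

\end{document}
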